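# Optimized Projections for Compressed Sensing with an Optimal Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed sensing with a dictionary $D\in\mathbb R^{d\times n}$, one seeks a projection $P\in\mathbb R^{m\times d}$ for which $PD$ has low mutual coherence. Lu, Li and Lin proposed an alternating minimization method for this problem and proved that it converges to a critical point. A critical point, however, can be far from the global optimum. This work determines, up to a constant, how close to the global optimum an efficient method can come. We construct an initialization in randomized polynomial time from which alternating minimization converges to a critical point. For every dictionary, all iterates and the limit have coherence within a factor $O(\sqrt{\log m})$ of the optimum. We then prove that no polynomial-time method achieves a factor $o(\sqrt{\log m})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. More generally, if $m'\in[m,m\log m]$ measurements may be used to compete with the best $m$ measurements, the optimal factor is $\Theta(\sqrt{m\log m/m'})$.

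## 1. Introduction

Compressed Sensing (CS) reconstructs a signal from few linear measurements by using its sparsity. Suppose that $x=D\alpha$, where $D\in\mathbb R^{d\times n}$ is a known dictionary and $\alpha$ has few nonzero entries. One chooses a projection $P\in\mathbb R^{m\times d}$, observes $y=Px$, and looks for a sparse solution of $y=PD\alpha$. The following quantity certifies that this succeeds.

**Definition 1.** The mutual coherence of a matrix $M$ with columns $M_1,\dots,M_n$ is
$$\mu(M)=\max_{i\ne j}\frac{|\langle M_i,M_j\rangle|}{\|M_i\|\,\|M_j\|}.$$
We set $\mu(M)=1$ if some column is zero.

**Theorem 1** [1, 2]. *If $\alpha$ has fewer than $\frac12(1+1/\mu(M))$ nonzero entries, then Basis Pursuit and Orthogonal Matching Pursuit, applied after normalizing the columns, recover $\alpha$ from $M\alpha$.*

The best guarantee of this kind with $m$ measurements is thus determined by
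$$\mu_m(D)=\inf_{P\in\mathbb R^{m\times d}}\mu(PD).\tag{1}$$
Throughout, $D$ has full row rank and no zero column, $3\le m<n$, and logarithms are natural. In statements about running time, $D$ is rational. The Welch bound [3] gives
$$\mu_m(D)\ \ge\ \mu_W(m):=\sqrt{\frac{n-m}{m(n-1)}}\ \ge\ \frac1n.\tag{2}$$
We ask how well (1) can be solved in polynomial time, and begin with what is known.

### 1.1. Related Work

#### 1.1.1. The Algorithm of Lu, Li and Lin

Earlier methods, starting with that of Elad [4], optimize substitutes for $\mu(PD)$. Lu, Li and Lin [5] work with the coherence itself. They smooth it to
$$f_\rho(M)=\max_{\|V\|_1\le1}\ \langle M^TM-I,V\rangle-\frac\rho2\|V\|_F^2,$$
where $\|V\|_1=\sum_{i,j}|V_{ij}|$, and minimize
$$\Phi_D(M,P)=f_\rho(M)+\frac1{2\beta}\|M-PD\|_F^2+h(M).\tag{3}$$
Here $h(M)=0$ if $M$ has unit columns and $h(M)=+\infty$ otherwise. Their main theorem states that Alternating Minimization (AM) generates a sequence of finite length that converges to a critical point of (3). They leave global optimality open.

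Criticality alone gives no bound on the coherence. For example, let $D=I_{m+1}$ and let all columns of $M=P$ equal the same unit vector. This is a critical point with coherence $1$, whereas $\mu_m(D)=1/m$.

#### 1.1.2. Other Local Algorithms

Rusu and González-Prelcic [6] reduce the coherence through a sequence of convex problems. Hong et al. [7] prove convergence to a critical point for the design of structured sparse projections. Jyothi and Babu [8] give a monotone majorization-minimization method. These results do not compare the output with $\mu_m(D)$.

#### 1.1.3. The Algorithm of Sasmal et al.

For square $P$, the value of (1) is the essential mutual coherence of Chen and Peng [9]. Sasmal et al. [10] obtain a semidefinite program in this case by adding the constraints $\|PD_i\|=1$. These constraints restrict the admissible projections, and the program does not control the number of measurements.

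#### 1.1.4. Dimension Reduction and Hardness

Random projection is a standard way to reduce the rank of a semidefinite solution [11, 12]. Its dimension bound is optimal for linear maps in a wide range [13], and Jain [14] recently obtained the sharp bound in the full range. These are worst-case statements about preserving a given geometry. They do not decide whether a much better projection can be found when one exists.

Chawin and Haviv [15] prove hardness results for low-rank completion and nearly orthonormal representations of graphs. There the input selects which pairs are constrained, whereas (1) constrains all pairs. We know of no earlier approximation ratio or hardness of approximation for (1).

### 1.2. Contributions

First, we add a global guarantee to the convergence theorem of [5]. With a suitable initialization and column scaling, AM converges with finite length to a critical point, and every iterate and the limit satisfy
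$$\mu(PD)\le C\sqrt{\log m}\;\mu_m(D).$$
The constant $C$ is absolute, and there is no further assumption on $D$ or $n$ (Theorem 3).

Second, we prove that this factor is optimal, up to a constant, among all randomized polynomial-time methods unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4 and Corollary 1). This is the main technical part of the paper. The hardness holds even when a good projection can be obtained by selecting $m$ coordinates.

Both bounds extend to methods that take extra measurements. In particular, $\Theta(m\log m)$ measurements are necessary and sufficient for an efficient method to come within a constant factor of $\mu_m(D)$.

## 2. Low Mutual Coherence Matrix Construction without a Rank Constraint

In this section we drop the limit on the number of measurements. Put $\mu_*(D)=\mu_d(D)$. Since $PD$ and $(P^TP)^{1/2}D$ have the same Gram matrix, $\mu_*(D)\le\mu_m(D)$ for every $m$.

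Let $X=P^TP$ and $g_{ij}=D_i^TXD_j$. If all $g_{ii}$ are positive and $t\ge0$, then $\mu(PD)\le t$ is equivalent to
$$\begin{pmatrix}t\,g_{ii}&g_{ij}\\ g_{ij}&t\,g_{jj}\end{pmatrix}\succeq0\qquad\text{for all }i\ne j.\tag{4}$$
These conditions are convex in $X$, with no need for unit norm constraints. To solve them in polynomial time we must show that the $g_{ii}$ need not be too far apart. We use the following fact, which is immediate on normalizing columns. If $M$ has unit columns, then
$$\max_i\|M_i'-M_i\|\le\varepsilon<1\quad\Longrightarrow\quad\mu(M')\le\mu(M)+4\varepsilon.\tag{5}$$

Choose an integer $H\ge1$ such that, for every invertible $d\times d$ submatrix $D_B$, the nonzero entries of $D_B^{-1}D$ have absolute value in $[1/H,H]$. Cramer's rule and Hadamard's inequality provide such an $H$ of polynomial bit length. Let $0<\varepsilon\le1/2$ and $\Gamma=dH/\varepsilon$. The next lemma separates scales in the spirit of Vavasis and Ye [16].

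**Lemma 1.** *If $PD$ has no zero column, there is a matrix $P'$ with $\mu(P'D)\le\mu(PD)+4\varepsilon$ and $1\le\|P'D_i\|\le3\Gamma^n$ for all $i$.*

*Proof.* Let $\lambda_i=1/\|PD_i\|$ and $v_i=\lambda_iPD_i$. Choose a set $B$ of $d$ columns maximizing $|\det D_B|\prod_{i\in B}\lambda_i$, and write $D_j=\sum_{i\in B}c_{ij}D_i$. By Cramer's rule and maximality,
$$|c_{ij}|\,\lambda_j/\lambda_i\le1.\tag{6}$$
Sort the $\lambda_i$, and call a ratio of consecutive values a gap if it exceeds $\Gamma$. Define positive numbers $\lambda_i'$ by reducing each gap to $\Gamma$ and keeping the other consecutive ratios. Define $P'$ by $P'D_i=v_i/\lambda_i'$ for $i\in B$. Then
$$\lambda_j'P'D_j-v_j=\sum_{i\in B}c_{ij}\Big(\frac{\lambda_j'}{\lambda_i'}-\frac{\lambda_j}{\lambda_i}\Big)v_i .$$
A term vanishes unless $c_{ij}\ne0$ and a gap separates $\lambda_i$ from $\lambda_j$. In that case (6) and $\Gamma>H$ force $\lambda_j<\lambda_i$, so both ratios lie in $(0,1/\Gamma]$. The sum therefore has norm at most $dH/\Gamma=\varepsilon$, and (5) gives the coherence bound. Also $\lambda_j'\|P'D_j\|\in[1/2,3/2]$, and the $\lambda'_j$ differ by a factor of at most $\Gamma^n$. Rescaling $P'$ finishes the proof. ∎

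**Theorem 2.** *In time polynomial in the size of $D$ and in $\log(1/\varepsilon)$, one can compute $X\succeq0$ with $D_i^TXD_i\ge1$ for all $i$ and $\mu(X^{1/2}D)\le\mu_*(D)+7\varepsilon$.*

*Proof.* After a change of basis, we may assume that $D$ contains $I_d$. Put $R=19\Gamma^{2n}$. For $t\in[0,1]$, let $K_t$ be the set of $X\succeq0$ that satisfy (4) and $1\le g_{ii}\le R$. This convex set has a polynomial-time separation oracle and lies in the Frobenius ball of radius $dR$.

Suppose $t\ge\mu_*(D)+6\varepsilon$. Lemma 1 gives $P'$ with $\mu(P'D)\le t-\varepsilon$. At $X_0=2P'^TP'$ we have $2\le g_{ii}\le18\Gamma^{2n}$, and each matrix in (4) is $\succeq2\varepsilon I$. Let $r=\varepsilon/(4\max_i\|D_i\|^2)$. Every symmetric matrix within distance $r$ of $X_0+rI$ is positive semidefinite, and its $g_{ij}$ differ from those of $X_0$ by at most $\varepsilon/2$. So $K_t$ contains a ball of radius $r$, and the ellipsoid method [17] finds a point of $K_t$ in polynomial time.

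Now bisect on $t\in[0,1]$, lowering the upper endpoint when a point is found and raising the lower endpoint otherwise. A multiple of $I$ serves for $t=1$. The lower endpoint stays below $\mu_*(D)+6\varepsilon$, so it suffices to stop when the interval has length at most $\varepsilon$. ∎

## 3. Low Mutual Coherence Projection with a Global Guarantee

We now reduce the solution of Section 2 to $m$ rows. The error must be measured against the Welch bound, which is very small when $m$ is close to $n$. In that range we replace random projection by a vertex argument of the type used by Beck and Fiala [18]. Put
$$\gamma=124\sqrt{\log n}\;\mu_W(m).$$

**Lemma 2.** *Let $v_1,\dots,v_n\in\mathbb R^n$ be unit vectors and suppose $\gamma\le1/2$. In polynomial time, with probability at least $0.9$, one can find $Q\in\mathbb R^{m\times n}$ such that $|\langle Qv_i,Qv_j\rangle-\langle v_i,v_j\rangle|\le\gamma$ for all $i,j$.*

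*Proof.* Let $k=\min\{m,n-m\}$.

Suppose first that $k>60\log n$. For the orthogonal projection $\Pi$ onto a uniformly random $k$-dimensional subspace, a unit vector $x$, and $0<\epsilon<1$, [11, Lemma 2.2] gives
$$\Pr\big(\big|\|\Pi x\|^2-k/n\big|>\epsilon k/n\big)\le2\exp(-k\epsilon^2/12).$$
Let $Q$ be $\sqrt{n/m}$ times a uniformly random $m\times n$ matrix with orthonormal rows. Take $\epsilon=\sqrt{60\log n/k}$, and apply the inequality to the row space of $Q$ or to its complement, whichever has dimension $k$. With probability at least $1-2n^{-3}$, the squared norms of all vectors $v_i\pm v_j$ are preserved with relative error $\epsilon k/m$. By polarization, the inner products change by at most $\epsilon k/m=\sqrt{60k\log n}/m$. This is at most $\gamma$, since $k\le2m(n-m)/n$.

Suppose now that $k\le60\log n$. If $n\ge2m$, then $k=m$ and $\mu_W(m)^2\ge1/(2m)$, which contradicts $\gamma\le1/2$. Hence $m>n/2$ and $k=n-m$.

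We claim that every subspace $U$ of dimension greater than $n/2$ contains a unit vector $u$ with $\langle u,v_i\rangle^2\le16/n$ for all $i$. The form $\sum_i\langle u,v_i\rangle^2$ has trace at most $n$ on $U$. It is therefore at most $4\|u\|^2$ on a subspace $U'\subseteq U$ of dimension at least $n/4$. Start from $0$ in the polyhedron
$$\{u\in U':|\langle u,v_i\rangle|\le1\text{ for all }i\},$$
and repeatedly move in a direction that preserves the tight constraints until another one becomes tight. Either we meet a direction orthogonal to every $v_i$, which proves the claim, or we reach a point $u$ with at least $n/4$ tight constraints. In the latter case $4\|u\|^2\ge n/4$, and normalizing $u$ proves the claim.

Applying the claim $k$ times gives $k$ orthonormal vectors with this property. Let the rows of $Q$ be an orthonormal basis of their orthogonal complement. The inner products change by at most $16k/n\le16\sqrt{60\log n}\,\sqrt k/n\le\gamma$. ∎

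The complete method is as follows. Step 4 is the AM iteration of [5] with a smaller step size, which accounts for the factor $M$ in $\nabla f_\rho$ (see Appendix A).

---

**Algorithm 1.** AM with a globally near-optimal initialization.

**Parameters:** $0<\rho\le1/n$, $\ 0<\beta\le1/(128n^2)$, $\ L=2+4n/\rho$.

1. Compute $X$ by Theorem 2 with $\varepsilon=1/(7n)$. Let $S\in\mathbb R^{n\times d}$ be $X^{1/2}$ padded with zero rows.
2. If $\gamma\le1/2$, apply Lemma 2 to $v_i=SD_i/\|SD_i\|$ and set $P_0=QS$. Otherwise take any $P_0$ for which $P_0D$ has no zero column.
3. Let $\tilde D$ have columns $D_i/\|P_0D_i\|$, and set $M_0=P_0\tilde D$.
4. For $k=0,1,\dots$, set
$$M_{k+1}\in\arg\min_M\ h(M)+\langle\nabla f_\rho(M_k),M-M_k\rangle+L\|M-M_k\|_F^2+\frac1{2\beta}\|M-P_k\tilde D\|_F^2,$$
$$P_{k+1}=M_{k+1}\tilde D^\dagger .$$

---

The update of $M$ is a column normalization. The scaling in Step 3 leaves the coherence unchanged and makes the initial penalty zero.

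The square roots, eigenvectors and random samples in Steps 1 and 2 are computed to polynomially many bits, and the vectors in Lemma 2 are rounded as they are found. Since $\|SD_i\|\ge1$ and $\|Qv_i\|^2\ge1/2$, such precision keeps the resulting change in coherence below $1/n$. We include this error in the bounds.

**Theorem 3.** *Steps 1–3 take polynomial time. With probability at least $2/3$, the following hold.*

*(i) The sequence $(M_k,P_k)$ has finite length and converges to a critical point $(M^*,P^*)$ of $\Phi_{\tilde D}$.*

*(ii) Every $P\in\{P_0,P_1,\dots\}\cup\{P^*\}$ satisfies*
$$\mu(PD)\le\mu_*(D)+500\sqrt{\log n}\;\mu_W(m).$$

*(iii) Every such $P$ satisfies $\mu(PD)\le3000\sqrt{\log m}\;\mu_m(D)$. More generally, if the algorithm is run with $m'$ rows, where $m\le m'\le m\log m$ and $m'<n$, then*
$$\mu(PD)\le3000\sqrt{\frac{m\log m}{m'}}\;\mu_m(D).$$

The proof is in Appendix A. Since $P_0$ already satisfies (iii), the approximation ratio is attained in polynomial time, whatever the convergence rate of AM.

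## 4. Hardness Results

In this section we show that Theorem 3(iii) is optimal up to a constant.

### 4.1. The Hard Dictionaries

A *constraint system of size $N$* has an alphabet $\Sigma$ with $|\Sigma|\le N$ and a list $E$ of at most $N$ constraints. Each $e\in E$ involves two distinct variables and has a nonempty set $R_e$ of accepted assignments to them. For $\sigma\in R_e$, we write $\sigma(u)$ for the value given to the variable $u$. The *value* of the system is the largest fraction of constraints satisfied by one assignment.

**Proposition 1** (Dinur and Steurer [19, Corollary 1.4], building on Moshkovitz and Raz [20]). *For every constant $c>0$, it is NP-hard to distinguish systems of value $1$ from systems of value at most $(\log N)^{-c}$.*

Weighted constraints are allowed in [19]. If the weights sum to one, repeating a constraint of weight $w$ exactly $\lfloor N^2w\rfloor$ times squares the size bound and at most doubles the value. This gives the unweighted form above. We take $c=8$ and assume that $N$ is sufficiently large.

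**Coordinates.** Choose a prime $q\in[N^{20},2N^{20}]$ and put
$$J=\lfloor q/|E|\rfloor,\qquad s=J|E|,\qquad m=sq.$$
Then $q/2\le s\le q$. Fix distinct elements $a_{j,e}\in\mathbb F_q$ for $1\le j\le J$ and $e\in E$.

A *site* is a triple $p=(j,e,b)$ with $b\in\mathbb F_q$, so there are $m$ sites. The *coordinates* at this site are the pairs $(p,\sigma)$ with $\sigma\in R_e$. All coordinates together index $\mathbb R^d$, where $d\le q^2N^2\le q^3$.

**Words.** A polynomial $f$ over $\mathbb F_q$ *visits* the $s$ sites $(j,e,f(a_{j,e}))$. To draw a *random word* $w\in\mathbb R^d$, choose $f$ uniformly among the polynomials of degree less than $60$. Put independent uniform signs on all coordinates at visited sites, and zeros elsewhere.

**Tests.** A *test* is a distribution of pairs
$$(x,x')=(w+g,\ w'+g'),$$
where $w$ and $w'$ are random words and $w$, $w'$, $(g,g')$ are independent. We use three kinds.

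- **T1.** One test has $g=g'=0$.
- **T2.** For each site $p$, one test has $g=g'$, with independent uniform signs on the coordinates at $p$ and zeros elsewhere.
- **T3.** There is one test for each $(e,e',u,\tau)$, where $e\ne e'$ both involve the variable $u$, and $\tau\in\Sigma$. Draw a third random word $w''$ and independent uniform signs $\theta_1,\dots,\theta_J$. Let $g_{j,e}$ be the restriction of $w''$ to the coordinates $((j,e,b),\sigma)$ with $b\in\mathbb F_q$ and $\sigma(u)=\tau$. Define $g_{j,e'}$ in the same way, and put
$$g=\sum_j(g_{j,e}+g_{j,e'}),\qquad g'=\sum_j\theta_j(g_{j,e}-g_{j,e'}).$$

There are at most $2N^3$ tests of kind T3, and at most $q^3$ tests in all.

**The dictionary.** Draw $q^{23}$ independent pairs from each test. The columns of $D$ are both members of all these pairs. Thus $d<n\le2q^{26}\le m^{14}$, the entries of $D$ lie in $\{0,\pm1,\pm2\}$, and the construction takes polynomial time.

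### 4.2. The Optimality of the Guarantee

**Theorem 4.** *With probability $1-o(1)$ as $N\to\infty$, the dictionary $D$ has full row rank and no zero column, and the following hold.*

*(i) If the system has value $1$, there is a matrix $P$ that selects $m$ coordinates and satisfies*
$$\mu(PD)\le\frac{1000}{\sqrt m}.$$

*(ii) If the system has value at most $(\log N)^{-8}$, then for every integer $m'\in[m,m\log m]$,*
$$\mu_{m'}(D)\ge\frac1{200}\sqrt{\frac{\log m}{m'}}.$$

The proof is in Appendix B. A satisfying assignment selects one coordinate at each site. The words then become signed graphs of polynomials, which are incoherent as in the construction of DeVore [21]. If the value is small, tests T2 and T3 force any good projection to spread its weight over many coordinates at most sites. The inner product of two projected words then has a Gaussian-size tail, which costs a factor $\sqrt{\log m}$.

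The contrast between one random sign and a spread sum of signs is familiar from geometric hardness results such as [22]. Using polynomially many random vectors to defeat all linear maps at once follows Larsen and Nelson [13].

**Corollary 1.** *Suppose that a randomized polynomial-time algorithm, given any $D$ and any sufficiently large $m$, returns with probability at least $2/3$ a matrix $P$ with $m'\in[m,m\log m]$ rows and*
$$\mu(PD)\le10^{-6}\sqrt{\frac{m\log m}{m'}}\;\mu_m(D).$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, this applies to any algorithm that approximates (1) within a factor $10^{-6}\sqrt{\log m}$ for large $m$.*

*Proof.* Run the algorithm on the dictionary of Theorem 4 and evaluate $\mu(PD)\sqrt{m'/\log m}$. In case (i) this is at most $1/1000$ with probability at least $2/3-o(1)$. In case (ii) it is at least $1/200$ with probability $1-o(1)$. This decides the problem of Proposition 1 with bounded error. ∎

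## 5. Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time approximation ratio for minimizing $\mu(PD)$ with $m$ measurements is $\Theta(\sqrt{\log m})$. A suitably initialized version of the AM method of [5] attains this ratio and retains convergence to a critical point. The results concern orders of growth, and the constants and exponents have not been optimized.

Two questions remain. The first is whether the reduction can be made deterministic, so that $\mathrm P\ne\mathrm{NP}$ would suffice. The second concerns dictionaries of small redundancy. For $n\ge2m$, Jain's theorem [14] allows $\log n$ in Lemma 2 to be replaced by $O(\log(2n/m))$. We do not know whether a matching hardness result holds when $n=m^{1+o(1)}$.

## Appendix

### A. Proof of Theorem 3

We write $\partial$ for the limiting subdifferential. A point $z$ is critical for $\Phi$ if $0\in\partial\Phi(z)$.

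**Proposition 2** [23, Theorem 2.9]. *Let $\Phi$ be proper, lower semicontinuous and semialgebraic. Suppose that a sequence $(z_k)$ and constants $a,b>0$ satisfy the following.*

1. *$\Phi(z_{k+1})+a\|z_{k+1}-z_k\|^2\le\Phi(z_k)$ for all $k$.*
2. *For all $k$, some element of $\partial\Phi(z_{k+1})$ has norm at most $b\|z_{k+1}-z_k\|$.*
3. *Along some subsequence, $z_k\to z^*$ and $\Phi(z_k)\to\Phi(z^*)$.*

*Then $z_k\to z^*$, the point $z^*$ is critical, and $\sum_k\|z_{k+1}-z_k\|<\infty$.*

We condition on the success of Lemma 2 when it is used.

**Proof of (i).** This part follows the argument of [5]. The maximizer $V(M)$ in the definition of $f_\rho$ is the Euclidean projection of $(M^TM-I)/\rho$ onto the $\ell_1$ ball, and $\nabla f_\rho(M)=M(V(M)+V(M)^T)$. On the convex set $\|M\|_F\le\sqrt n$ we have $\|V(M)\|_F\le1$ and
$$\|V(M)-V(M')\|_F\le\frac{2\sqrt n}{\rho}\|M-M'\|_F.$$
Hence $\nabla f_\rho$ is Lipschitz there with constant $L=2+4n/\rho$.

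Write $\Phi=\Phi_{\tilde D}$, $\Delta M=M_{k+1}-M_k$ and $\Delta P=P_{k+1}-P_k$. The descent inequality for $f_\rho$, the optimality of $M_{k+1}$, and the least squares optimality of $P_{k+1}$ give
$$\Phi(M_{k+1},P_{k+1})\le\Phi(M_k,P_k)-\frac L2\|\Delta M\|_F^2-\frac{\sigma_{\min}(\tilde D)^2}{2\beta}\|\Delta P\|_F^2.\tag{7}$$
The optimality conditions of the two updates show that $(W,0)\in\partial\Phi(M_{k+1},P_{k+1})$, where
$$W=\nabla f_\rho(M_{k+1})-\nabla f_\rho(M_k)-2L\,\Delta M-\beta^{-1}\Delta P\,\tilde D .$$
Its norm is at most $3L\|\Delta M\|_F+\beta^{-1}\|\tilde D\|\,\|\Delta P\|_F$. The iterates are bounded, because $M_k$ has unit columns and $P_k=M_k\tilde D^\dagger$. Finally, $\Phi$ is semialgebraic and is continuous on its closed domain. Proposition 2 applies.

**Proof of (ii).** We may assume $\gamma\le1/2$, since otherwise the bound exceeds $1$. Lemma 2 gives
$$\mu(QSD)\le\frac{\mu(SD)+\gamma}{1-\gamma}\le\mu(SD)+4\gamma.$$
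Including the error from Theorem 2 and the numerical error, we get
$$\mu_0:=\mu(P_0D)\le\mu_*(D)+4\gamma+2/n.$$

For $M$ with unit columns, $\max\{0,\mu(M)-\rho/2\}\le f_\rho(M)\le\mu(M)$. Since $M_0=P_0\tilde D$, inequality (7) yields $\Phi(M_k,P_k)\le\mu_0\le1$. Consequently
$$\mu(M_k)\le\mu_0+\frac1{2n},\qquad\|M_k-P_k\tilde D\|_F\le\sqrt{2\beta}\le\frac1{8n}.$$
Both inequalities also hold at the limit. By (5), every iterate and the limit satisfy $\mu(PD)=\mu(P\tilde D)\le\mu_0+1/n$. By (2), $4\gamma+3/n\le500\sqrt{\log n}\,\mu_W(m)$, which proves (ii).

**Proof of (iii).** Put $\kappa=\sqrt{m\log m/m'}\ge1$. We apply (ii) with $m'$ rows and use $\mu_*(D)\le\mu_m(D)$.

If $n<m^3$, then $\mu_W(m')\le\sqrt{m/m'}\,\mu_W(m)$ gives $\sqrt{\log n}\,\mu_W(m')\le\sqrt3\,\kappa\,\mu_m(D)$, and we are done.

For $n\ge m^3$ we use the tensor power argument of Welch [3] and Alon [24]. Let
$$k=\min\{m,\lfloor\log n/\log m\rfloor-1\},\qquad r=\binom{m+k-1}{k}.$$
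Then $r\le m^k\le n/2$ and $r\le(2\mathrm e\,m/k)^k$. If $M\in\mathbb R^{m\times n}$ has unit columns, the Gram matrix of their $k$-th tensor powers has trace $n$ and rank at most $r$. Its squared Frobenius norm therefore gives $n^2/r\le n+n^2\mu(M)^{2k}$. Hence $\mu(M)^{2k}\ge1/(2r)$, and
$$\mu_m(D)^2\ge\frac{k}{11m}.$$
If $k=m$, the claim follows from $\mu(PD)\le1$. Otherwise $k\ge\log n/(3\log m)$, so
$$\sqrt{\log n}\;\mu_W(m')\le\sqrt{\log n/m'}\le\sqrt{33}\,\kappa\,\mu_m(D).$$
Since $1+500\sqrt{33}<3000$, the proof is complete. ∎

### B. Proof of Theorem 4

We need two tools. The first is the $\varepsilon$-net theorem [25, 26], combined with the fact that the positivity sets of a $v$-dimensional space of functions have VC dimension at most $v$ [27].

**Proposition 3.** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ be a vector space of real functions on a finite probability space, with $\dim\mathcal F\le v$, and let $0<\eta,\zeta<1/2$. With probability at least $1-\zeta$, an independent sample of size at least $C\eta^{-1}(v\log(1/\eta)+\log(1/\zeta))$ meets every set $\{\phi>0\}$, $\phi\in\mathcal F$, whose probability exceeds $\eta$.*

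The second is a lower bound on the tail of a bilinear form in random signs. It adapts the grouping argument used for Rademacher sums in [28].

**Lemma 3.** *Let $k\ge1$ be an integer and let $\lambda>0$. Suppose that a real matrix $G$ has a submatrix $A$ with $\|A\|_F\ge\lambda$ and $\max|A_{ij}|\le\lambda/(4k)$. Then independent uniform sign vectors $\epsilon,\epsilon'$ satisfy*
$$\Pr\big(|\epsilon^TG\epsilon'|\ge\lambda\sqrt k/12\big)\ge2^{-k}/36.$$

*Proof.* By increasing $\lambda$ and rescaling, assume $\lambda=\|A\|_F=1$. Call the sum of squares of a set of entries its mass.

At most $4k$ rows of $A$ have mass greater than $1/(4k)$. In the submatrix formed by these rows, every column has mass at most $1/(4k)$. Either these rows or the remaining ones carry mass at least $1/2$. So, after transposing if necessary, $G$ has a submatrix of mass at least $1/2$ whose rows each have mass at most $1/(4k)$.

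Greedily form $k$ disjoint groups of its rows, each of mass between $1/(4k)$ and $1/(2k)$. Restore the omitted columns, and add all remaining rows of $G$ to the last group. This partitions $G$ into row blocks $G_1,\dots,G_k$ with $b_j:=\|G_j\|_F\ge1/(2\sqrt k)$.

Let $Z_j$ be the contribution of $G_j$ to $\epsilon^TG\epsilon'$. Then $\mathbb EZ_j^2=b_j^2$ and
$$\mathbb EZ_j^4\le3\,\mathbb E\|G_j\epsilon'\|^4\le9b_j^4.$$
Hölder's inequality gives $\mathbb E|Z_j|\ge b_j/3$. Thus $T=\sum_j|Z_j|$ satisfies
$$\mathbb ET\ge\frac13\sum_jb_j\ge\frac{\sqrt k}{6},\qquad\mathbb ET^2\le\Big(\sum_jb_j\Big)^2.$$
By the Paley–Zygmund inequality, $T\ge\sqrt k/12$ with probability at least $1/36$.

Now multiply each block of $\epsilon$ by a new independent uniform sign. This changes neither the law of $(\epsilon,\epsilon')$ nor the value of $T$. With conditional probability at least $2^{-k}$, it makes all $Z_j$ nonnegative, and then their sum is $T$. ∎

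**The good event.** The construction draws at most $3q^{26}$ polynomials from a set of size $q^{60}$. They are all distinct with probability $1-o(1)$.

Let $\mathcal F$ be the space of polynomials in $(x,x')$ that are homogeneous quadratic in each of $x$ and $x'$. Its dimension is at most $d^4\le q^{12}$. Apply Proposition 3 to each test with $\eta=q^{-10}$ and $\zeta=q^{-4}$. With probability $1-o(1)$, for every test and every $\phi\in\mathcal F$,
$$\phi\le0\text{ on all pairs drawn from the test}\quad\Longrightarrow\quad\Pr(\phi(x,x')>0)\le q^{-10}.\tag{8}$$
Fix an outcome with both properties. From now on, probabilities refer to fresh samples from the tests.

Let $z\in\mathbb R^d$ be nonzero. A random word visits the site of a given nonzero coordinate of $z$ with probability $1/q$. So in T1 the function $\langle z,x\rangle^2\|x'\|^2$ is positive with probability at least $1/(2q)$. By (8), some column of $D$ is not orthogonal to $z$. Thus $D$ has full row rank.

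Two distinct polynomials visit fewer than $60$ common sites. In each column, the word therefore shares fewer than $60$ of its $s$ sites with the added vector $g$ or $g'$. So no column is zero.

**Proof of (i).** Take a satisfying assignment, and let $\sigma_e\in R_e$ be its restriction to $e$. Let $P$ select the coordinate $(p,\sigma_e)$ at each site $p=(j,e,b)$.

Every column of $PD$ is a sum of two parts. One is a projected word, which has squared norm $s$, and the other is $Pg$ or $Pg'$. Each part has entries in $\{0,\pm1\}$. It is supported either on at most one site or on sites visited by its polynomial.

The only parts that share a polynomial are $Pg$ and $Pg'$ from the same pair in T3. They satisfy
$$\langle Pg,Pg'\rangle=\sum_j\theta_j\big(\mathbf 1[\sigma_e(u)=\tau]-\mathbf 1[\sigma_{e'}(u)=\tau]\big)=0.$$
Any other two parts have inner product at most $60$ in absolute value. Hence distinct columns of $PD$ have inner product at most $240$ in absolute value, and all squared column norms are at least $s-120\ge q/4$. It follows that
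$$\mu(PD)\le960/q\le1000/\sqrt m.$$

**Proof of (ii).** Put
$$t=\frac1{200}\sqrt{\frac{\log m}{m'}},\qquad\ell=\log q,\qquad\nu=(\log N)^{-8}.$$
We have $\log m\le2\ell$ and $q^2/2\le m'\le2\ell q^2$. In particular, $t^2\le\ell/m'$ and $t\le\sqrt\ell/q$.

Suppose that $P\in\mathbb R^{m'\times d}$ satisfies $\mu(PD)\le t$. Then $P\neq0$, and we scale it so that $\|P\|_F^2=q$. Let $y_i$ be the column of $P$ at coordinate $i$. Call $\|y_i\|^2$ the *weight* of $i$, and let $\omega_p$ be the total weight at site $p$. A random word satisfies
$$\mathbb E\|Pw\|^2=\frac1q\sum_i\|y_i\|^2=1.$$

For any test, let $Z=\langle Px,Px'\rangle$, and let $\mathcal B$ be the event $|Z|>t\|Px\|\|Px'\|$. Applying (8) to $Z^2-t^2\|Px\|^2\|Px'\|^2$ gives
$$\Pr(\mathcal B)\le q^{-10}.\tag{9}$$
Always $\|x\|^2,\|x'\|^2\le4qN^2\le q^2$, so $|Z|\le q^3$. Therefore
$$\mathbb E|Z|\le t\sqrt{\mathbb E\|Px\|^2\,\mathbb E\|Px'\|^2}+q^{-7},\qquad Z^2\le t^2\|Px\|^2\|Px'\|^2+q^6\mathbf 1_{\mathcal B}.\tag{10}$$
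We will contradict (9) for T1.

*Step 1: every site has small weight.* In the test T2 for $p$, we have $\mathbb EZ=\omega_p$ and $\mathbb E\|Px\|^2=\mathbb E\|Px'\|^2=1+\omega_p$. By (10), $\omega_p\le t(1+\omega_p)+q^{-7}$. For large $N$, this gives
$$\omega_p\le\bar\omega:=\ell/q\qquad\text{for every site }p.\tag{11}$$

*Step 2: the weights are nearly consistent.* For a polynomial $f$, define
$$\pi_{j,e}(u,\tau)=\sum_{\sigma\in R_e:\ \sigma(u)=\tau}\|y_{(p,\sigma)}\|^2,\qquad\text{where }p=(j,e,f(a_{j,e})).$$
Consider the test T3 for $(e,e',u,\tau)$. Let $f$ be the polynomial of $w''$, and put $\Delta_j=\pi_{j,e}(u,\tau)-\pi_{j,e'}(u,\tau)$. Averaging over $w$, $w'$ and the signs of $w''$ gives
$$\mathbb E[Z\mid f,\theta]=\sum_j\theta_j\Delta_j .$$
Both $\mathbb E\|Px\|^2$ and $\mathbb E\|Px'\|^2$ are at most $2$. So (10) gives $\mathbb E|\sum_j\theta_j\Delta_j|\le3\sqrt\ell/q$. On the other hand, the Khintchine and Cauchy–Schwarz inequalities give
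$$\mathbb E_\theta\Big|\sum_j\theta_j\Delta_j\Big|\ge\Big(\frac13\sum_j\Delta_j^2\Big)^{1/2}\ge\frac1{\sqrt{3q}}\sum_j|\Delta_j|.$$
Let $\xi_j=\xi_j(f)$ be the sum of $|\Delta_j|$ over all tests T3, all evaluated at the same $f$. Since $N\le q^{1/20}$,
$$\mathbb E_f\sum_j\xi_j\le6\sqrt3\,N^3\sqrt{\ell/q}\le q^{-1/3}.\tag{12}$$

*Step 3: most of the weight is spread out.* Put $\delta=\ell^{-3}$. Call a coordinate *heavy* if its weight exceeds $\delta\bar\omega$, and *light* otherwise. Fix $f$ and $j$. We bound the total weight of the heavy coordinates at the $|E|$ sites $(j,e,f(a_{j,e}))$.

Suppose first that $\xi_j\le\delta\bar\omega/2$. For each variable $u$ that occurs in the system, choose a constraint $e(u)$ involving it, and let
$$\mathcal L_u=\{\tau:\pi_{j,e(u)}(u,\tau)\ge\delta\bar\omega/2\}.$$
By (11), $|\mathcal L_u|\le2/\delta$. If the site of $e$ has a heavy coordinate $(p,\sigma)$, then $\pi_{j,e}(u,\sigma(u))>\delta\bar\omega$ for both variables $u$ of $e$. The bound on $\xi_j$ then gives $\sigma(u)\in\mathcal L_u$ for both.

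Assign each variable an independent uniform element of its list, or an arbitrary value if the list is empty. Every constraint whose site has a heavy coordinate is satisfied with probability at least $\delta^2/4$. Since the system has value at most $\nu$, there are at most $4\nu|E|/\delta^2$ such constraints. By (11), the heavy weight is at most $4\nu|E|\bar\omega/\delta^2$.

If instead $\xi_j>\delta\bar\omega/2$, the heavy weight is at most $|E|\bar\omega\le2N\xi_j/\delta$.

Now sum over $j$ and average over $f$. Using (12), $s\bar\omega\le\ell$ and $\ell\le21\log N$, we obtain
$$\frac1q\sum_{i\text{ heavy}}\|y_i\|^2\le4\nu\ell^7+2N\ell^3q^{-1/3}=o(1).$$
Hence the $m'\times m'$ matrix $Y=q^{-1}\sum_{i\text{ light}}y_iy_i^T$ has trace at least $1/2$, and so
$$\|Y\|_F^2\ge\frac1{4m'}.\tag{13}$$

*Step 4: large inner products occur.* From now on we consider T1. Let $f,f'$ be the polynomials of $w,w'$. Given $f$ and $f'$, the variable $Z$ is a bilinear form in independent signs. Its matrix is $G=(\langle y_i,y_{i'}\rangle)$, where $i$ and $i'$ run over the coordinates at sites visited by $f$ and by $f'$, respectively.

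Let $A$ be the submatrix of light rows and light columns. Its entries are at most $\delta\bar\omega=1/(q\ell^2)$ in absolute value. Since $f$ and $f'$ are independent, $\mathbb E\|A\|_F^2=\|Y\|_F^2$.

By (11), $\mathbb E[\|Pw\|^2\mid f]\le\ell$, and likewise for $w'$. So (10) gives
$$\|A\|_F^2\le\mathbb E[Z^2\mid f,f']\le\frac{\ell^3}{m'}+q^6\Pr(\mathcal B\mid f,f').$$
Put $\lambda=(8m')^{-1/2}$ and $p_0=\Pr(\|A\|_F\ge\lambda)$. By (9) and (13),
$$\frac1{4m'}\le\frac1{8m'}+\frac{p_0\ell^3}{m'}+q^{-4}.$$
Since $m'q^{-4}\le1/16$, it follows that $p_0\ge1/(16\ell^3)$.

Take $k=\lfloor\ell/2\rfloor$. For large $N$,
$$\frac{\lambda}{4k}\ge\frac1{8q\ell^{3/2}}\ge\frac1{q\ell^2}.$$
Thus Lemma 3 applies whenever $\|A\|_F\ge\lambda$, and
$$\Pr\big(|Z|\ge\lambda\sqrt k/12\big)\ge\frac{2^{-k}}{576\,\ell^3}\ge q^{-1/2}.\tag{14}$$

*Step 5: large norms are rarer.* We bound the variance of $\|Pw\|^2$ by conditioning on $f$. The conditional mean is $\sum_{j,e}\omega_{(j,e,f(a_{j,e}))}$. Its terms are pairwise independent, lie in $[0,\bar\omega]$, and have total expectation $1$. So its variance is at most $\bar\omega$.

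The conditional variance is $2\sum_{i\ne i'}\langle y_i,y_{i'}\rangle^2$, summed over ordered pairs of coordinates at visited sites. Pairs at the same site contribute at most $2q^{-1}\sum_p\omega_p^2\le2\bar\omega$ in expectation. Two different sites are both visited with probability at most $q^{-2}$. By (10), the remaining pairs therefore contribute at most
$$2q^{-2}\sum_{i,i'}\langle y_i,y_{i'}\rangle^2=2\,\mathbb EZ^2\le2(t^2+q^{-4})\le\bar\omega.$$
Hence $\operatorname{Var}(\|Pw\|^2)\le4\bar\omega$, and Chebyshev's inequality gives
$$\Pr(\|Pw\|^2>2)\le4\ell/q.\tag{15}$$

By (14) and (15), with probability at least $q^{-1/2}-8\ell/q>q^{-10}$ we have both $|Z|\ge\lambda\sqrt k/12$ and $\|Pw\|\|Pw'\|\le2$. Since $k\ge(\log m)/6$, on this event
$$\frac{|Z|}{\|Pw\|\,\|Pw'\|}\ge\frac1{24}\sqrt{\frac{\log m}{48\,m'}}>t.$$
This contradicts (9). Thus every $P$ with $m'$ rows has $\mu(PD)>t$, which proves (ii). ∎

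## Reference

[1] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization," *Proc. Natl. Acad. Sci. USA*, 2003.

[2] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, 2004.

[3] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, 1974.

[4] M. Elad, "Optimized projections for compressed sensing," *IEEE Trans. Signal Process.*, 2007.

[5] C. Lu, H. Li, and Z. Lin, "Optimized projections for compressed sensing via direct mutual coherence minimization," arXiv:1508.03117.

[6] C. Rusu and N. González-Prelcic, "Optimized compressed sensing via incoherent frames designed by convex optimization," arXiv:1507.02454.

[7] T. Hong, X. Li, Z. Zhu, and Q. Li, "Optimized structured sparse sensing matrices for compressive sensing," arXiv:1709.06895.

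[8] R. Jyothi and P. Babu, "TELET: A monotonic algorithm to design large dimensional equiangular tight frames for applications in compressed sensing," arXiv:2110.12182.

[9] Y. Chen and J. Peng, "Improved mutual coherence of some random overcomplete dictionaries for sparse representation," arXiv:1411.1520.

[10] P. Sasmal, P. Theeda, P. Jampana, and C. S. Sastry, "Nullspace property for optimality of minimum frame angle under invertible linear operators," arXiv:1604.06615.

[11] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, 2003.

[12] A. M.-C. So, Y. Ye, and J. Zhang, "A unified theorem on SDP rank reduction," *Math. Oper. Res.*, 2008.

[13] K. G. Larsen and J. Nelson, "The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction," arXiv:1411.2404.

[14] V. Jain, "The sharp dimension bound in the Johnson–Lindenstrauss lemma," arXiv:2608.13782.

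[15] D. Chawin and I. Haviv, "New hardness results for low-rank matrix completion," arXiv:2506.18440.

[16] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Math. Program.*, 1996.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[18] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, 1981.

[19] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014; arXiv:1305.1979.

[20] D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *J. ACM*, 2010.

[21] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, 2007.

[22] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *SODA*, 2012.

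[23] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, 2013.

[24] N. Alon, "Problems and results in extremal combinatorics—I," *Discrete Math.*, 2003.

[25] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

[26] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

[27] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, 1978.

[28] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, 1990.
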